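# ESTIMATION OF THE HURST PARAMETER OF AN INTERMITTENT PROCESS FROM NOISY DATA: MIN-MAX RATES AND A PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

We drive a Riemann–Liouville fractional Brownian motion by a lognormal multifractal noise with intermittency $\gamma^2\in(0,2)$, which leaves its covariance unchanged. The process is observed in Gaussian white noise of variance $1/n$ or, when $H\ge 1/2$, at $n$ points with standard Gaussian errors. We find the exact min-max rate for estimating the Hurst parameter $H\in(0,1)$.

The rate has a phase transition at $\gamma^2=(4H+3)/(4H+1)$. Below this value it is polynomially slower than the Gaussian rate $n^{-1/(4H+2)}$. At this value it gains a factor $\sqrt{\log n}$. Above it, a second exponent takes over, which improves with $\gamma$ and can beat the Gaussian one. A single estimator attains the three rates. For the version with stationary increments and an unknown offset, we obtain the exact rate below the transition.

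## 1. Introduction.

1.1. *Motivation.* Gloter and Hoffmann [10] showed that $n$ noisy observations of a fractional Brownian motion determine its Hurst parameter at the rate $n^{-1/(4H+2)}$, and no faster. They singled out more general scaling processes as the more interesting extension of their work. The scaling signals met in turbulence and finance are indeed not Gaussian. They are intermittent: their activity is concentrated in bursts, at every scale.

Intermittency changes the effect of noise. A fractional Brownian motion disappears under the noise at one scale, the same at all times. An intermittent signal does so at a scale that varies by powers of $n$ along the path. We determine what this does to the estimation of $H$ in the lognormal model.

1.2. *Statistical model.* Let $M$ be the Gaussian multiplicative chaos on $\mathbb R$ with kernel $\gamma^2\log_+(1/|v-v'|)$, where $0\le\gamma<\sqrt2$; see Section 4.1. Given $M$, let $Z$ be a Gaussian white noise with control measure $M$. For $H\in(0,1)$ and $\sigma>0$, put

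$$X_t=\frac{\sigma}{\Gamma(s)}\int_0^t(t-v)^{s-1}Z(dv),\qquad s:=H+\tfrac12. \tag{1}$$

Since $\mathbb E[M(dv)]=dv$, the covariance of $X$ is that of the Riemann–Liouville fractional Brownian motion, for every $\gamma$. For $H=1/2$, $X$ is the multifractal random walk of [2]. Fractional integrals of such noises were studied as models of turbulence in [17]. When finite, $\mathbb E|X_t|^{2r}$ is proportional to $t^{\Lambda(r)-r}$ for $t\le1$, where

$$\Lambda(r):=(2H+1)r+\tfrac12\gamma^2r(1-r).$$

With $B$ an independent Brownian motion, we observe

$$dY_t=X_t\,dt+n^{-1/2}dB_t,\qquad t\in[0,1]. \tag{2}$$

For $H\ge1/2$ we also consider the discrete data

$$Y_i^n=X_{i/n}+\xi_i,\qquad i=1,\dots,n, \tag{3}$$

where the $\xi_i$ are i.i.d. $\mathcal N(0,1)$ and independent of $X$. The parameter $\theta=(H,\gamma,\sigma)$ is unknown.

1.3. *Results.* The function $\Lambda$ is increasing on $[-1,1]$. Define $q\in(0,1)$ and $p\in[0,1)$ by $\Lambda(q)=1$ and $\Lambda(p-1)=-(2H+1)$, that is,

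$$(2H+1)q+\tfrac12\gamma^2q(1-q)=1,\qquad (2H+1)p=\tfrac12\gamma^2(1-p)(2-p).$$

Since $\Lambda(q)-\Lambda(q-1)=2H+1+\gamma^2(1-q)$, the difference $p-q$ has the sign of $\gamma^2(1-q)-1$. This is the sign of $\gamma-\gamma_c(H)$, where

$$\gamma_c(H)^2:=\frac{4H+3}{4H+1}.$$

Theorems 1 and 2 show that, for $\gamma>0$, the min-max rate for $H$ in (1)–(2) is

$$v_n=N_n^{-1/2},\qquad N_n:=\begin{cases}n^q,&\gamma<\gamma_c(H),\\ n^q\log n,&\gamma=\gamma_c(H),\\ n^p,&\gamma>\gamma_c(H).\end{cases} \tag{4}$$

## 2. Main results.

2.1. *Methodology.* We use the notions of [10]. A rate $v_n$ is *achievable* over $\mathcal D$ if, for some estimators $\widehat H_n$, the errors $v_n^{-1}(\widehat H_n-H)$ are bounded in probability as $n\to\infty$, uniformly over $\mathcal D$. It is a *lower rate* over $\mathcal D$ if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\widehat H}\ \sup_{\theta\in\mathcal D}\mathbb P^n_\theta\big[|\widehat H-H|\ge cv_n\big]>0.$$

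Estimators may be randomized.

2.2. *The estimation strategy.* This subsection is heuristic. We cut the time axis into cells $I$ on which signal and noise have the same size, so that $n|I|^{2H}M(I)\approx1$. There are about $n^q$ cells.

Differentiating $X$ to the order $h+1/2$ returns $\sigma Z$ if $h=H$. Otherwise it adds a drift, which at time $t$ is close to $\sigma(H-h)\int^tZ(dv)/(t-v)$. The drift is predictable, so we can look for it cell by cell. The cell $I$ with left endpoint $x_I$ supplies information of order

$$T_I:=n|I|^{2H}\int_{\mathbb R}\Big(1+\frac{|v-x_I|}{|I|}\Big)^{-2}M(dv). \tag{5}$$

For $\gamma<\gamma_c$, the sum of the $T_I$ has the order of the number of cells. For $\gamma>\gamma_c$ it is much larger. It is then carried by rare, long and quiet cells, in which the drift caused by distant bursts is measured very accurately.

2.3. *Statement of the results.* Let $\mathcal K$ be a compact subset of $(0,1)\times[0,\sqrt2)\times(0,\infty)$. We consider three kinds of regions:

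- *weak*: $\mathcal D=\mathcal K\subset\{\gamma<\gamma_c(H)\}$, with $N_n=n^q$;
- *critical*: $\mathcal D=\mathcal K\cap\{|\gamma-\gamma_c(H)|\le1/\log n\}$, with $N_n=n^q\log n$;
- *strong*: $\mathcal D=\mathcal K\subset\{\gamma>\gamma_c(H)\}$, with $N_n=n^p$.

THEOREM 1. *In the model* (1)–(2), *the estimator of Section* 3 *achieves the rate $v_n=N_n^{-1/2}$ over every weak, critical or strong region. It does not depend on the region.*

THEOREM 2. *In the model* (1)–(2), *fix $\theta=(H,\gamma,\sigma)$ with $\gamma>0$, and let $v_n$ be given by* (4). *There is $c>0$ such that, for large $n$, the laws of the data under $\theta$ and under $(H+cv_n,\gamma,\sigma)$ differ by at most $1/2$ on every event. Hence $v_n$ is a lower rate over every region that contains both points for all large $n$, even if $\gamma$ and $\sigma$ are known.*

The version of (1) with stationary increments and an unknown offset $b\in\mathbb R$ is

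$$X_t=b+\frac{\sigma}{\Gamma(s)}\int_{\mathbb R}\big[(t-v)_+^{s-1}-(-v)_+^{s-1}\big]Z(dv). \tag{6}$$

THEOREM 3. *Replace* (1) *by* (6), *and take suprema over $b\in\mathbb R$ as well. Then $n^{-q/2}$ is achievable over every weak region. It is a lower rate over every weak region with nonempty interior.*

COROLLARY. *Over regions contained in $\{H\ge1/2\}$, the achievable and lower rates of Theorems* 1–3 *also hold for the discrete data* (3).

2.4. *Discussion.*

2.4.1. *About the rate.* The exponent $q$ equals $1/(2H+1)$ at $\gamma=0$ and decreases with $\gamma$. So an arbitrarily small intermittency puts the Gaussian rate out of reach of every estimator, although the covariance is the same.

The exponent $p$ increases with $\gamma$. The transition lies in the range $\gamma^2<2$ exactly when $H>1/4$. For $H=1/2$, the exponent $\max(p,q)$ falls from $1/2$ to $2/5$ at $\gamma^2=5/3$, and then rises toward $(5-\sqrt{17})/2$. The rate is faster than the Gaussian one when $\gamma^2>(2H+1)^2/(H(4H+1))$, which is possible for $H>(1+\sqrt5)/4$.

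2.4.2. *Earlier work.* The rate of [10] was extended to all $H$ in [18], and efficiency in Gaussian models is treated in [4, 19]. The same rate holds for rough volatility [5]. In these works the latent process is Gaussian.

For multifractal processes observed without noise, estimators of scaling exponents are analyzed in [1, 13, 15]. With noise, [8] estimates the parameters of lacunary wavelet series, and [11] gives min-max rates for reconstructing a multifractal function. We know of no published lower bound for $H$ in the present model.

2.4.3. *About the proofs.* The equation for $q$ is a KPZ relation, and counting cells of given mass through a tilted random walk is familiar from [7]. Our stopping rule localizes the energy threshold of [10]. That paper also proves its lower bound by transforming the latent process; our transformation is different, as it hides a change of $H$ in a predictable change of $M$. The use of Sobolev inequalities on a partition adapted to a measure goes back to [3]. The gain above $\gamma_c$ resembles the fast estimation of autoregressions with heavy-tailed innovations [9].

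2.4.4. *Scope.* The noise is Gaussian with known variance, whereas [10] allows more general noise. We make no claim about discrete data when $H<1/2$. For (6) with $\gamma\ge\gamma_c$, the unobserved past creates a drift of its own, and we do not determine the exact rate.

2.5. *Organization of the paper.* Section 3 defines the estimator. Section 4 bounds the information carried by its partition from above and below. Sections 5 and 6 prove Theorems 1 and 2, and Section 7 proves the remaining statements.

## 3. Construction of an estimator.

3.1. *The partition.* Add to $Y$ the three components of an auxiliary Brownian motion with covariance matrix $n^{-1}(3\,\mathrm{Id}-\mathbf 1\mathbf 1^\top)$. This gives three copies $Y^{(1)},Y^{(2)},Y^{(3)}$ of (2), with the same $X$, independent noises $B^{(1)},B^{(2)},B^{(3)}$, and $n/3$ in place of $n$. In Sections 3–5 we rename $n/3$ as $n$.

Fix a continuous orthonormal wavelet $\psi$ with six vanishing moments and support in $[0,L]$, and an integer $j_0$ with $2^{j_0}\ge L+12$. Let $I=[k2^{-j},(k+1)2^{-j})\subset[1/2,1)$ be dyadic, of level $j\ge2$. Put

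$$y_I:=\Big(\sqrt n\int\psi_{j+j_0,\,(k-1)2^{j_0}+i}\;dY^{(1)}\Big)_{0\le i\le11}\in\mathbb R^{12}.$$

This vector uses only the data on the left neighbor of $I$.

Start from the two intervals of level 2. Keep $I$ if $|y_I|\le8$; otherwise split it in two and continue. Let $\mathcal P$ be the set of intervals kept. The event $\{I\in\mathcal P\}$ depends only on $Y^{(1)}$ before time $x_I$.

3.2. *The estimating function.* For $\alpha>0$ and $f$ vanishing near $+\infty$, let

$$D^{-\alpha}f(v):=\frac1{\Gamma(\alpha)}\int_0^\infty w^{\alpha-1}f(v+w)\,dw.$$

On smooth such functions these operators extend to a group $(D^\alpha)_{\alpha\in\mathbb R}$, with $D^1f=-f'$.

Fix a smooth probability density $\eta$ supported in $[2/3,1]$, and put $\dot\eta:=\partial_\alpha D^{-\alpha}\eta|_{\alpha=0}$. For $v<2/3$ we have $\dot\eta(v)=\int\eta(w)(w-v)^{-1}dw$. Let $\chi$ be smooth with values in $[0,1]$, equal to 1 on $(-\infty,0]$ and to 0 on $[1/3,\infty)$. Set $\kappa:=\chi\dot\eta$.

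Write $f_I(v):=f(2^j(v-x_I))$, and define

$$\iota_I(h):=\sqrt{n2^j}\int_0^1(D^{h+1/2}\kappa)_I\,dY^{(2)},\qquad z_I(h):=\sqrt{n2^j}\int_0^1(D^{h+1/2}\eta)_I\,dY^{(3)},$$

$$U(h):=\sum_{I\in\mathcal P}\iota_I(h)\,z_I(h).$$

3.3. *The estimator.* Let $\widehat Q_j$ be the sum of $(\int\psi_{j,k}\,dY^{(1)})^2$ over the $k$ for which $\psi_{j,k}$ is supported in $[1/2,1]$. As a pilot we take the energy ratio of [10] at a coarse level:

$$\widetilde H_n:=-\tfrac12\log_2(\widehat Q_{j+1}/\widehat Q_j),\qquad j=[\tfrac14\log_2n].$$

Put $e_n:=\exp(-\sqrt{\log n})$. The estimator $\widehat H_n$ is the smallest zero of $U$ in $[\widetilde H_n-e_n,\widetilde H_n+e_n]$. If there is none, it is $\widetilde H_n$.

## 4. The behavior of the partition.

Constants $c,C$ and the symbols $O_P,o_P$ are uniform over the region. The level of an interval $I$ is always denoted by $j$. Let $\omega$ be the Gaussian field that generates $M$, and put

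$$\mu_j:=n2^{-2Hj}M,\qquad \pi_I:=\mathbb P[I\in\mathcal P\mid\omega],\qquad Z_I(f):=\sigma\sqrt n\,2^{-Hj}\int_0^1f_I\,dZ.$$

Let $T_I'$ be the integral (5) restricted to $v\le x_I+|I|/3$. Let $m_I$ be the $\mu_j$-mass of the last third of $I$.

PROPOSITION 1. (i) *The set $\mathcal P$ is almost surely a finite partition of $[1/2,1)$, and $\mathbb E[\#\mathcal P]\le Cn^q$. With probability tending to one, all its levels lie in $[\frac17\log_2n,\,C\log n]$.*

(ii) $\sum_I\mathbb E\big[\pi_I^{1/2}(T_I+T_I'm_I)\big]\le CN_n$.

(iii) $\max_{I\in\mathcal P}\mu_j(I)=O_P(n^{q-c})$ *for some $c>0$.*

(iv) $\sum_In|I|^{2H+2}\,\mathbb E[\pi_I(1+m_I)]\le Cn^p$.

PROPOSITION 2. *Let $V:=\sum_{I\in\mathcal P}Z_I(\kappa)^2$. Then $N_n/V=O_P(1)$.*

4.1. *Multiplicative chaos.* Let $G_0,G_1,\dots$ be independent centered stationary Gaussian processes. The covariance of $G_0$ is $(1-|v|)_+$, and for $j\ge1$ that of $G_j$ is $\int_{2^{j-1}}^{2^j}(1-\lambda|v|)_+\,d\lambda/\lambda$. Put $\omega_j:=G_0+\dots+G_j$, $\omega:=(\omega_j)_j$ and $\mathcal F_j:=\sigma(G_0,\dots,G_j)$.

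The covariance $K_j(v)$ of $\omega_j$ equals $\log_+(1/|v|)$ for $|v|\ge2^{-j}$, and $j\log2+1-2^j|v|$ otherwise. It is $2^j$-Lipschitz. The layers beyond $j$ have dependence range $2^{-j}$. The measure $M$ is the limit of $M_j(v)\,dv$, where

$$M_j(v):=\exp\big(\gamma\omega_j(v)-\tfrac12\gamma^2K_j(0)\big).$$

We use three classical facts [12, 16].

- The mass of an interval has finite moments of all orders in $(-\infty,2/\gamma^2)$. Moreover $\mathbb E[M(I)^r]=C_r|I|^{r+\gamma^2r(1-r)/2}$ for $|I|\le1$.
- The expectation of a convex function of this mass increases with the covariance kernel (Kahane's inequality).
- Weighting the probability by $M(dv)/dv$ shifts each $\omega_j$ by $\gamma K_j(\cdot-v)$ (the Cameron–Martin formula).

Fix $a\in(1,2]$ with $a^2\gamma^2<2$ on $\mathcal K$. Consider a chaos built from the layers beyond $j$ only, with a coefficient of modulus at most $\gamma$. By scaling and the first two facts, it gives an interval of length comparable to $2^{-j}$ a mass $2^{-j}\zeta$, where

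$$\zeta\text{ is independent of }\mathcal F_j,\qquad \mathbb E[\zeta^r]\le C_r\quad(-\infty<r\le a^2). \tag{7}$$

The local signal-to-noise ratio is

$$S_j(x):=n2^{-(2H+1)j}M_j(x).$$

For fixed $x$, $\log_2S_j$ is a Gaussian random walk, and $\mathbb E[S_{j+1}^r\mid\mathcal F_j]=2^{-\Lambda(r)}S_j^r$.

4.2. *Two lemmas.* The phase transition comes from the following computation.

LEMMA 1. *For $r\in[-1,1]$, $u\ge0$ and $l\in\mathbb Z$,*

$$\sum_{j\ge u}2^{(j-u)\Lambda(r)}\,\mathbb P[2^l\le S_j<2^{l+1}\mid\mathcal F_u]\le C(2^{-l}S_u)^r. \tag{8}$$

*Consequently,*

$$\sum_j2^j\,\mathbb E[1\wedge S_j]\le Cn^q, \tag{9}$$

$$\sum_{j\ge u}2^{-(2H+1)(j-u)}\,\mathbb E[1\wedge S_j^{-2}\mid\mathcal F_u]\le C(1\wedge S_u^{p-1}), \tag{10}$$

$$\sum_j\sum_{u\le j}2^{j-(2H+2)(j-u)}\,\mathbb E[S_u(1\wedge S_j^{-2})]\le CN_n. \tag{11}$$

PROOF. Change the probability by the martingale $2^{(j-u)\Lambda(r)}(S_j/S_u)^r$. The walk $\log_2S_j$ then has drift $-\Lambda'(r)\le-2H$ and steps of bounded variance. Its expected number of visits to a unit interval is therefore bounded, which gives (8).

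Summing over $l$ with $r=q$ gives (9). Summing with $r=p-1$ gives the bound $CS_u^{p-1}$ in (10), and the bound $C$ is trivial.

By (10), the left side of (11) is at most $C\sum_u2^u\mathbb E[S_u\wedge S_u^p]$. Apply (8) from time 0, with $r=q$ for $l\le\log_2n$ and with $r=1$ for larger $l$; the latter is allowed because $\Lambda(1)>1$. We obtain the bound

$$Cn^q\sum_{0\le l\le\log_2n}2^{l(p-q)}+Cn^p,$$

which is $O(N_n)$ in each kind of region. □

The second lemma reduces moments of $M$ near $x$ to moments of this walk. Define

$$T_j^{(\ell)}(x):=\int(1+2^j|v-x|)^{-\ell}\mu_j(dv),$$

so that $T_I=T_j^{(2)}(x_I)$. For a small constant $c_0\le1/16$, to be chosen in Section 4.3, let

$$A_i(x):=\sup_{|v-x|\le2^{-i}}\Big(\frac{S_i(v)}{S_i(x)}+\frac{S_i(x)}{S_i(v)}\Big)+\sup_{I'}\frac{S_i(x)}{\mu_i(I')}.$$

Here $I'$ runs over the subintervals of $[x-2^{-i},x+2^{-i}]$ of length $c_02^{-i}$.

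Call a positive function $F$ of $(S_0(x),\dots,S_j(x))$ *$k$-tempered* if, for every $\lambda\ge1$, multiplying each argument by a number in $[1/\lambda,\lambda]$ changes $F$ by a factor of at most $\lambda^k$. Write $\mathbb P^F$ for the probability with density $F/\mathbb E[F]$.

LEMMA 2. *Let $F$ be $k$-tempered, and let $A=(A_i(x)A_{i'}(x))^r$ with $i,i'\le j$ and $r\ge0$. With constants that depend on $k$, $r$ and $\ell\ge2$,*

$$\mathbb E[FA]\le C\,\mathbb E[F], \tag{12}$$

$$\mathbb E[FA\,T_j^{(\ell)}]\le C\sum_{u\le j}2^{-(2H+\ell)(j-u)}\,\mathbb E[FS_u], \tag{13}$$

$$\mathbb E[FA\,T_I'm_I]\le C\sum_{u\le j}2^{-(2H+2)(j-u)}\,\mathbb E[FS_uS_j]\qquad\text{if }x=x_I. \tag{14}$$

*If $k\le3$, then also*

$$\mathbb E[F\,T_j^{(10)}/S_j]\le C\,\mathbb E[F]. \tag{15}$$

PROOF. Let $\xi$ belong to the Gaussian space of $\omega$, with $|\mathrm{Cov}(\xi,\omega_l(x))|\le\tau$ for all $l$. The Cameron–Martin formula gives

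$$\mathbb E^F[e^\xi]\le\mathbb E[e^\xi]\,e^{k\gamma\tau}. \tag{16}$$

The increment $\omega_i(v)-\omega_i(v')$ has variance at most $2^{i+1}|v-v'|$, and it admits $\tau=2^i|v-v'|$. By (16) and chaining, the oscillation of $\omega_i$ over a window of length $C2^{-i}$ has bounded exponential moments of every order under $\mathbb P^F$. The same holds for $\omega_{i+i_0}(x)-\omega_i(x)$, for fixed $i_0$.

Every $I'$ contains one of a bounded number of fixed intervals $I''$ whose length and distance to $x$ are at least $2^{-i-i_0}$, for a suitable $i_0$. We have $\mu_i(I'')\ge c\,\zeta\inf_{I''}S_{i+i_0}$, with $\zeta$ as in (7). By the finite range, $\zeta$ is independent of $(S_l(x))_{l\ge0}$, so it has the same law under $\mathbb P^F$. Hölder's inequality now gives (12).

For (13), split the line into zones where $(|v-x|\vee2^{-j})\wedge1$ is of order $2^{-u}$, for $0\le u\le j$. Weight the probability by $M(dv)/dv$, with $v$ in zone $u$. For $l\le j$ we have

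$$K_l(x-v)=(l\wedge u)\log2+O(1).$$

So, up to bounded factors, the $S_l(x)$ are changed as they are by the weight $S_u/\mathbb E[S_u]$.

The shift multiplies $A_i$ by at most a constant. Indeed, $K_i$ is $2^i$-Lipschitz, and the mass of $I'$ is multiplied by at least $c\exp(\gamma^2K_i(x-v))$. Applying (12) to the shifted $F$, we get

$$\mathbb E[FA\,M(dv)]\le C\,\frac{\mathbb E[FS_u]}{\mathbb E[S_u]}\,dv.$$

Since $\mathbb E[S_u]=n2^{-(2H+1)u}$, integration over the zones gives (13).

For (14), weight also by $M(dv')/dv'$, with $v'$ in the last third of $I$. The two ranges of integration are separated by $|I|/3$. The second weight thus produces a factor $(|v-v'|\wedge1)^{-\gamma^2}$ of order $2^{u\gamma^2}$, which is the order of $\mathbb E[S_uS_j]/(\mathbb E[S_u]\mathbb E[S_j])$. The same argument gives (14).

Finally, for $k\le3$, (16) yields

$$\mathbb E^F[S_u/S_j]\le2^{(2H+1+4\gamma^2)(j-u)}\le2^{(2H+9)(j-u)}.$$

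Apply (13) to $F/S_j$ to obtain (15). □

4.3. *Proof of Proposition* 1. All local quantities are taken at $x=x_I$.

Put $\Psi:=D^{-s}\psi$. The vanishing moments give $|\Psi(v)|\le C(1+|v|)^{-5}$, and

$$\int\psi_{j,k}(t)X_t\,dt=\sigma2^{-Hj}\int\Psi(2^jv-k)\,Z(dv). \tag{17}$$

Given $\omega$, the signal part of $y_I$ is therefore Gaussian, and its covariance has trace at most $CT_j^{(10)}$.

The twelve translates $\Psi(\cdot-i)$ are linearly independent on $[0,2^{j_0}]$. Indeed, if a combination of them vanishes there, applying $D^{s-2}$ and differentiating twice shows that the same combination of translates of $\psi$ vanishes. By compactness in $H$ and in the coefficients, every unit combination has modulus at least $c$ on some interval of fixed length. So, for $c_0$ small enough, the smallest eigenvalue of the covariance is at least $cS_j/A_j$. It follows that

$$\pi_I\le\mathbb P[|y_I|\le8\mid\omega]\le CA_j^6(1\wedge S_j^{-6}). \tag{18}$$

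Next let $\bar\pi_I\ge\pi_I$ be the conditional probability that all strict ancestors of $I$ are split. The noise vectors at different levels are independent. Each has norm greater than 7 with probability less than $\beta:=2^{-13}$. Considering the last ancestor whose signal part has norm greater than 1, we get

$$\bar\pi_I\le C\sum_{i<j}\beta^{j-i}T_i^{(10)}+C\beta^j\le CT_j^{(10)}+C\beta^j, \tag{19}$$

because $T_i^{(10)}\le2^{12(j-i)}T_j^{(10)}$.

We have $1\wedge T_j^{(10)}\le(1\wedge S_j)(1+T_j^{(10)}/S_j)$. By (19), (15) and (9), the expected number of intervals visited is $O(n^q)$. By (19) and (13), level $j$ is reached with probability at most $Cn2^{-2Hj}+C(2\beta)^j$. By (18) and (12), some interval of level $j$ is kept with probability at most $C2^j\mathbb E[S_j^{-1}]\le C2^{6j}/n$. This proves (i).

Part (ii) follows from (18), from (13)–(14) with $F=1\wedge S_j^{-3}$, and from (11).

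Finally, $\mu_j(I)\le A_jS_j\zeta$ with $\zeta$ as in (7). By (18), (12) and Hölder's inequality under $\mathbb P^F$,

$$\mathbb E[\pi_I\,\mu_j(I)^r]\le C\,\mathbb E[S_j^r(1\wedge S_j^{-6})],\qquad 0\le r\le a.$$

Taking $r=a$ and using (9) gives $\mathbb E\sum_{I\in\mathcal P}\mu_j(I)^a\le Cn^q$, hence (iii). Taking $r=0,1$ and using (10) with $u=0$ gives (iv). □

4.4. *Proof of Proposition* 2. We compare $V$ with an auxiliary chaos that charges the informative cells.

For $u\ge2$, let $W^u$ be the chaos whose density at step $j\ge u$ is

$$L_j:=\frac{S_u^p}{\mathbb E[S_u^p]}\Big(\frac{S_j}{S_u}\Big)^{p-1}2^{-(2H+1)(j-u)}.$$

It uses the coefficient $p\gamma$ on the layers up to $u$, and $(p-1)\gamma$ on the others. With $N^{(u)}:=n^p2^{u(1-\Lambda(p))}$, we have

$$N^{(u)}2^{-j}L_j\le C\,2^{-(2H+2)(j-u)}S_uS_j^{p-1}. \tag{20}$$

Let $W^*$ be the chaos with density $L_j=S_j^q/\mathbb E[S_j^q]$, and put $N^{(*)}:=n^q$. Then (20) holds for this pair too, with $j$ in place of $u$ and $q$ in place of $p$ on the right.

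Set $\mathcal W:=\sum_{u\in\mathcal U}N^{(u)}W^u$, where

$$\mathcal U=\{*\},\qquad\mathcal U=\{2,\dots,[\tfrac17\log_2n]\},\qquad\mathcal U=\{2\}$$

in the weak, critical and strong cases, respectively. In each case $\sum_{\mathcal U}N^{(u)}$ is of order $N_n$; in the critical case this uses $|p-q|\le C/\log n$.

The kernel of each $W^u$ is at most that of $M$. The inequalities of Kahane and Jensen thus give

$$\mathbb E\big[N_n/\mathcal W([\tfrac12,1))\big]\le C. \tag{21}$$

Fix $0<\delta<1/4$ with $(1+\delta)/a+2\delta<1$. Since $\mathcal P$ is a partition, Hölder's inequality gives

$$\mathcal W([\tfrac12,1))^{1+\delta}\le V^\delta\,\Sigma,\qquad\Sigma:=\sum_{I\in\mathcal P}\mathcal W(I)^{1+\delta}|Z_I(\kappa)|^{-2\delta}.$$

By (21), it suffices to show that $\Sigma=O_P(N_n)$. By Proposition 1(i), we may keep only the levels $j\ge\frac17\log_2n$. We may also work on the event $\{nM([0,1])\ge1\}$, whose probability tends to one.

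On this event $\beta^j\le CT_j^{(10)}$. Writing $f(S):=S\wedge S^{-1}$, we deduce from (18) and (19) that

$$\pi_I\le Cf(S_j)\,R_j,\qquad R_j:=A_j+T_j^{(10)}/S_j. \tag{22}$$

Since $\kappa(v)\ge c/(1+|v|)$ for $v\le0$, the conditional variance of $Z_I(\kappa)$ is at least $c\sum_{u=2}^jb_u$, where

$$b_u:=2^{-(2H+2)(j-u)}\mu_u\big([x_I-2^{-u},x_I-2^{-u-1}]\big)\ge2^{-(2H+2)(j-u)}\frac{S_u}{A_u}.$$

Apply the Cauchy–Schwarz inequality given $\omega$. Then use the inequality $(\sum w_u)^{1+\delta}(\sum b_u)^{-\delta}\le\sum w_u^{1+\delta}b_u^{-\delta}$, with $w_u:=N^{(u)}W^u(I)$. The contribution of $I$ to $\mathbb E[\Sigma\mid\omega]$ is at most

$$C\pi_I^{2\delta}\sum_{u\in\mathcal U}w_u(w_u/b_u)^\delta.$$

When $u=*$, read $b_j$ and $A_j$ for $b_u$ and $A_u$.

We have $W^u(I)\le2^{-j}L_jA_uA_j\zeta$, with $\zeta$ as in (7). Hence (20) gives $w_u/b_u\le CA_u^2A_j\zeta/f(S_j)$. By (22), the term of index $u$ is at most

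$$CN^{(u)}2^{-j}\,F\,(A_uA_j)^2\,\zeta^{1+\delta}R_j^{2\delta},\qquad F:=L_jf(S_j)^\delta.$$

The function $F$ is 3-tempered. By (7), (12), (15) and Hölder's inequality under $\mathbb P^F$, this term has expectation at most $CN^{(u)}2^{-j}\mathbb E[F]$.

There are fewer than $2^j$ intervals of level $j$. Moreover (8), with $r=p-1$ or $r=q$, gives

$$\sum_j\mathbb E[L_jf(S_j)^\delta]\le C\sum_l2^{-\delta|l|}\le C.$$

Summing over $u$ shows that $\Sigma=O_P(N_n)$. □

## 5. Proof of Theorem 1.

5.1. *The pilot estimator.*

LEMMA 3. *For some $c>0$, $\widetilde H_n-H=O_P(n^{-c})$.*

PROOF. Let $Q_j$ be the noiseless version of $\widehat Q_j$. At the two levels used,

$$2^{Hj}\big|\widehat Q_j^{1/2}-Q_j^{1/2}\big|=O_P(2^{j(H+1/2)}n^{-1/2})=O_P(n^{-1/8}).$$

As $1/M([1/2,1])=O_P(1)$, it suffices to prove that

$$\sigma^{-2}2^{2Hj}Q_j=\|\Psi\|_2^2\,M([\tfrac12,1])+O_P(2^{-cj}). \tag{23}$$

The dyadic intervals of level $j$ in $[0,1]$ satisfy $\mathbb E\sum_IM(I)^a\le C2^{-cj}$. By (17), the conditional variance of the left side of (23) is at most

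$$C\iint_{[0,1]^2}(1+2^j|v-v'|)^{-2}M(dv)M(dv')\le C\Big(\sum_IM(I)^a\Big)^{2/a}.$$

Its conditional mean is $\int_{1/2}^1g(2^jv)M(dv)+O_P(2^{-j})$, where $g:=\sum_k\Psi^2(\cdot-k)$ is periodic with mean $\|\Psi\|_2^2$. It remains to bound the integral against $M$ of $g_j:=(g(2^j\cdot)-\|\Psi\|_2^2)1_{[1/2,1]}$.

Let $i=[j/2]$. Given $\mathcal F_i$, the difference $\int g_j\,dM-\int g_jM_i\,dv$ is a sum, over the intervals of level $i$, of centered 1-dependent variables. By the von Bahr–Esseen inequality, its $a$th absolute moment is $O(2^{-ci})$.

Pinsker's inequality gives $\mathbb E|M_i(v)-M_i(v')|\le C(2^i|v-v'|)^{1/2}$. Since $g_j$ has mean zero on every interval of level $j$, we get $\mathbb E|\int g_jM_i\,dv|\le C2^{(i-j)/2}$. This proves (23). □

5.2. *Proof of Theorem* 1, *completion.* For $f\in\{\eta,\kappa\}$, $k\le3$ and $\alpha$ in a bounded set,

$$|\partial_\alpha^kD^\alpha f(v)|\le C(1+|v|)^{-1-\alpha}\log^{k+1}(2+|v|). \tag{24}$$

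To see this for large negative $v$, split $f$ by a smooth cutoff of width of order $|v|$ around $v/2$. For the part near $v$, use $f^{(m)}=O(|v|^{-1-m})$ with $m>\alpha$. For the other part, use the kernel $(w-v)^{-1-\alpha}/\Gamma(-\alpha)$.

For $\alpha$ near $s$, each function $g=\partial_\alpha^kD^\alpha f$ therefore has integral zero and satisfies $|g|+|g'|\le C(1+|v|)^{-5/4}$. Under these conditions the system $(2^{j/2}g_I)_I$ satisfies Bessel's inequality [14, Chapter 8]:

$$\Big\|\sum_Ic_I2^{j/2}g_I\Big\|_2^2\le C\sum_Ic_I^2. \tag{25}$$

Put $\epsilon:=H-h$. By (1) and the group law,

$$\iota_I=Z_I(D^{-\epsilon}\kappa)+w_I^{(2)},\qquad z_I=Z_I(D^{-\epsilon}\eta)+w_I^{(3)},$$

where $w^{(2)}$ and $w^{(3)}$ are the integrals against $B^{(2)}$ and $B^{(3)}$. Dots denote derivatives in $\epsilon$. Norms and scalar products are those of $\ell^2(\mathcal P)$.

By Proposition 1(i), we may discard the levels above $C\log n$. Then (24) and Proposition 1(i)–(ii) give

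$$\|\iota(H)\|^2+\|Z(\dot\eta)\|^2=O_P(N_n), \tag{26}$$

$$\sup_{|\epsilon|\le2e_n}\big(\|\partial_\epsilon^k\iota\|^2+\|\partial_\epsilon^kz\|^2\big)=O_P(N_n\log^Cn),\qquad k\le2. \tag{27}$$

Here we used $\mathbb E[1_{I\in\mathcal P}\,\xi^2\mid\omega]\le C\pi_I^{1/2}\,\mathbb E[\xi^2\mid\omega]$ for conditionally Gaussian $\xi$. The supremum in (27) is controlled by integrating one more derivative.

5.2.1. *The value at $H$.* We have

$$U(H)=\langle\iota,w^{(3)}\rangle+\langle\iota,Z(\eta)\rangle.$$

Since $B^{(3)}$ is independent of $(\mathcal P,\iota)$, the first term is $O_P(N_n^{1/2})$ by (25) and (26).

The variables $1_{I\in\mathcal P}\,\iota_IZ_I(\eta)$ are orthogonal. Indeed, two nested intervals are never both kept. Also, given $\omega$, $Z_I(\eta)$ is independent of $B^{(1)}$, of $B^{(2)}$ and of $Z$ before the last third of $I$. The second moment of their sum is thus at most

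$$C\sum_I\mathbb E[\pi_I^{1/2}(1+T_I')m_I]\le CN_n,$$

by Proposition 1(ii) and $m_I\le4T_I$. Hence

$$U(H)=O_P(N_n^{1/2}). \tag{28}$$

5.2.2. *The slope.* At $\epsilon=0$,

$$\dot U=\langle\dot\iota,z\rangle+\langle\iota,\dot w^{(3)}\rangle+\langle w^{(2)},Z(\dot\eta)\rangle+V+\langle Z(\kappa),Z(\dot\eta-\kappa)\rangle.$$

The first term is $O_P(N_n^{1/2}\log^Cn)$ by the argument for (28), because $D^{-\epsilon}\kappa$ vanishes on $[1/3,\infty)$. The next two terms are $O_P(N_n^{1/2})$ by (25) and (26).

For the last term, note that $\dot\eta-\kappa$ is supported in $[0,1]$, and that $\kappa(\dot\eta-\kappa)=\chi(1-\chi)\dot\eta^2\ge0$. Given $\omega$ and $Z$ before $x_I$, the summand of index $I$ therefore has nonnegative mean. The centered summands are orthogonal, with second moments given $\omega$ at most $C\pi_I^{1/2}T_I\,\mu_j(I)$.

By Proposition 1(iii), we may keep only the intervals with $\mu_j(I)\le N_n/\log n$. By Proposition 1(ii), the centered sum then has second moment $O(N_n^2/\log n)$. Thus $\dot U\ge V-o_P(N_n)$ at $\epsilon=0$.

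By (27), $\dot U$ varies by $O_P(e_nN_n\log^Cn)=o_P(N_n)$ over $|\epsilon|\le2e_n$. By Proposition 2, with probability tending to one, $\dot U\ge V/2$ on this whole interval. By (28), $U$ then has a unique zero there, at distance at most $2|U(H)|/V=O_P(N_n^{-1/2})$ from $H$. By Lemma 3, this zero is $\widehat H_n$ with probability tending to one. □

## 6. Proof of Theorem 2.

Fix $\theta$ with $\gamma>0$. Put $\varepsilon:=c_1v_n$ with $0<c_1\le1$, and $\mathcal O:=[0,1]$. Constants do not depend on $c_1$. We write $d(\cdot,\cdot)$ for the largest difference between two laws on an event.

6.1. *A predictable change of the chaos.* Define the local resolution

$$\rho(x):=1\wedge\max\Big(\mathrm{dist}(x,\mathcal O),\ \sup\big\{2^{-i}-|x-v|:\ i\ge0,\ v\in\mathcal O,\ S_i(v)\le1\big\}\Big).$$

It is 1-Lipschitz, and $\rho\vee2^{-j}$ is $\mathcal F_j$-measurable. For $x\in\mathcal O$,

$$\rho(x)<2^{-i}\ \Longrightarrow\ S_i(x)>1, \tag{29}$$

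$$\rho(x)\ge2^{-j}\ \Longrightarrow\ S_i(x)\le A_i(x)\ \text{ for some }i\le j. \tag{30}$$

Let $j_n:=\lceil H^{-1}\log_2n\rceil$. Let $\Omega_n$ be the event that $S_{j_n}\le1$ and $S_0,S_1,S_2>1$ throughout $\mathcal O$. By (12), the first condition fails with probability at most $Cn2^{-2Hj_n}$. Hence $\mathbb P[\Omega_n]\to1$. On $\Omega_n$ we have $\rho\ge2^{-j_n-1}$ everywhere, so $\rho^{-\varepsilon}\le C$. We also have $\rho\le1/8$ on $\mathcal O$.

For $1\le j\le j_n+1$, add to the layer $G_{j+1}$ the $\mathcal F_j$-measurable function

$$u_j:=\frac{2\varepsilon}{\gamma}\log\frac{\rho\vee2^{1-j}}{\rho\vee2^{-j}}.$$

Call the new field $\omega'$. The sum of the $u_j$ telescopes, so on $\Omega_n$ the chaos of $\omega'$ is

$$M'=\rho^{-2\varepsilon}M.$$

PROPOSITION 3. *The laws of $\omega$ and $\omega'$ are at distance at most $C\varepsilon n^{q/2}$.*

PROOF. The Fourier transform of the covariance of $G_{j+1}$ is

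$$\int_{2^j}^{2^{j+1}}\frac{2(1-\cos(\xi/\lambda))}{\xi^2}\,d\lambda\ \ge\ \frac{c\,2^j}{4^j+\xi^2}.$$

The squared Cameron–Martin norm of $u_j$ is therefore at most $C\int(2^ju_j^2+2^{-j}u_j'^2)$.

Now $u_j$ is bounded by $C\varepsilon$, is $C\varepsilon2^j$-Lipschitz, and vanishes outside $\{\rho<2^{1-j}\}$. By (29), the expected length of this set is at most $C\,\mathbb P[S_{j-1}>1]+C2^{-j}$.

The transformation is triangular, hence invertible layer by layer. The chain rule for the Kullback–Leibler divergence and (9) bound the divergence by

$$C\varepsilon^2\sum_{j\le j_n+1}\big(2^j\,\mathbb P[S_{j-1}>1]+1\big)\le C\varepsilon^2n^q.$$

Pinsker's inequality concludes the proof. □

6.2. *The conditional laws.* Let $\mathbb Q_{H,M}$ be the law of the data given the chaos. On $\Omega_n$, let $\mathcal J$ be the partition of $\mathcal O$ into maximal dyadic intervals $J$ with $|J|\le\inf_J\rho$. Then $|J|\le\rho<4|J|$ on $J$. For $J$ of level $j$, let $\lambda_J$ be the minimum of 1 and of the $\mu_j$-masses of the first and last quarters of $J$.

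PROPOSITION 4. *On $\Omega_n$,*

$$d(\mathbb Q_{H,M},\mathbb Q_{H+\varepsilon,M'})^2\le C\varepsilon^2\sum_{J\in\mathcal J}\frac{T_J}{\lambda_J}.$$

PROOF. For $\phi\in L^2[0,1]$, put $\Phi:=D^{-s}\phi$. Under the two laws, $\sqrt n\int\phi\,dY$ is centered Gaussian, with respective variances

$$Q(\phi)=\|\phi\|_2^2+n\sigma^2\int_{\mathcal O}\Phi^2\,dM,\qquad Q'(\phi)=\|\phi\|_2^2+n\sigma^2\int_{\mathcal O}(\Phi+E\phi)^2\,dM,$$

where $E\phi:=\rho^{-\varepsilon}D^{-\varepsilon}\Phi-\Phi$.

Equip $L^2[0,1]$ with the norm $Q^{1/2}$. The map $\phi\mapsto\Phi$ is a contraction into $L^2(n\sigma^2M)$. So the Hilbert–Schmidt norm of the form $Q'-Q$ is at most $2\mathcal E+\mathcal E^2$, where

$$\mathcal E^2:=n\sigma^2\int_{\mathcal O}\ \sup_{Q(\phi)\le1}|E\phi(x)|^2\,M(dx).$$

The distance between two centered Gaussian laws is at most $3/2$ times this Hilbert–Schmidt norm, by [6] applied to finite-dimensional marginals. Since the distance is also at most 1, it is at most $C\mathcal E$.

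We first control $\Phi$ on each cell. For $s<1$, let

$$[f]_J^2:=\iint_{J^2}\frac{|f(v)-f(v')|^2}{|v-v'|^{1+2s}}\,dv\,dv'.$$

For $s=1$, let $[f]_J^2:=\int_Jf'^2$. For $s>1$, use the first formula with $(f',s-1)$ in place of $(f,s)$. By Plancherel's formula, $\sum_J[\Phi]_J^2\le[\Phi]_{\mathbb R}^2=C\|\phi\|_2^2$.

By the Sobolev and Poincaré inequalities, a function $f$ on $[0,1]$ differs from some affine function by at most $C[f]_{[0,1]}$ in the Hölder norm of $C^H[0,1]$. An affine function is controlled by its values at any two points taken in the two outer quarters. So, if a measure $\nu$ gives each of these quarters mass at least $\lambda$, where $\lambda\le1$,

$$\lambda\|f\|_{C^H}^2\le C\Big([f]_{[0,1]}^2+\int f^2d\nu\Big).$$

Put $a_J:=\|\Phi(x_J+|J|\,\cdot)\|_{C^H[0,1]}$. Rescaling and summing gives

$$\sum_J\lambda_J|J|^{-2H}a_J^2\le CQ(\phi). \tag{31}$$

Now fix $x\in\mathcal O$ and write $\rho=\rho(x)$. We have

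$$E\phi(x)=\Big(\frac{2^{-\varepsilon}}{\Gamma(1+\varepsilon)}-1\Big)\Phi(x)+\frac1{\Gamma(\varepsilon)}\int_0^2\Big(\frac w\rho\Big)^{\varepsilon}\big[\Phi(x+w)-\Phi(x)1_{w\le\rho/2}\big]\frac{dw}w.$$

Both coefficients are $O(\varepsilon)$, and $(w/\rho)^\varepsilon\le C$. Recall that $\Phi$ is continuous and vanishes on $[1,\infty)$.

The interval $[x,x+\rho/2]$ meets a bounded number of cells, all of length comparable to $\rho$. There we use the Hölder bound. If instead $w>\rho/2$ and $x+w\in J$, then $|J|\le\rho+w\le3w$, so that $|J|+|x-x_J|\le7w$. Altogether,

$$|E\phi(x)|\le C\varepsilon\sum_Ja_J\Big(1+\frac{|x-x_J|}{|J|}\Big)^{-1}.$$

Apply the Cauchy–Schwarz inequality and (31), and integrate against $nM$. This gives $\mathcal E^2\le C\varepsilon^2\sum_JT_J/\lambda_J$. □

6.3. *Proof of Theorem* 2, *completion.* Let $J\in\mathcal J$ have level $j$, and take local quantities at $x_J$. By (29), $S_{j-2}>1$, so $\lambda_J^{-1}\le CA_{j-2}$. By (30), $1\le\sum_{i\le j}A_i^2(1\wedge S_i^{-2})$. Hence (13) gives

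$$\mathbb E\Big[1_{\Omega_n}\sum_{J\in\mathcal J}\frac{T_J}{\lambda_J}\Big]\le C\sum_j\ \sum_{i,u\le j}2^{j-(2H+2)(j-u)}\,\mathbb E[S_u(1\wedge S_i^{-2})].$$

The sum over $j\ge i\vee u$ is geometric. The terms with $u\le i$ then add up to $O(N_n)$ by (11). For $u>i$, use $\mathbb E[S_u\mid\mathcal F_i]=2^{-(2H+1)(u-i)}S_i$. These terms add up to at most $C\sum_i2^i\mathbb E[1\wedge S_i]\le Cn^q$.

The law of the data under $(H+\varepsilon,\gamma,\sigma)$ is $\mathbb E[\mathbb Q_{H+\varepsilon,M}]$. By Proposition 3, it is within $C\varepsilon n^{q/2}$ of $\mathbb E[\mathbb Q_{H+\varepsilon,M'}]$. By Proposition 4 and the bound just obtained, the latter is within $C\varepsilon N_n^{1/2}+\mathbb P[\Omega_n^c]$ of the law under $\theta$.

The total distance is at most $Cc_1+o(1)$, which is below $1/2$ for small $c_1$ and large $n$. Every estimator then has error at least $\varepsilon/2$, with probability at least $1/4$, at one of the two points. The values of $v_n$ at these points are equivalent. □

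## 7. Proof of Theorem 3 and of the Corollary.

7.1. *The upper bound in Theorem* 3. We modify the estimator in two ways. We subtract the constant $8Y^{(1)}_{1/8}$ from the signal in each copy, which removes $b$. We also replace $\eta$ by its sixth derivative. For the new $\eta$, the function $\dot\eta$ is still positive on $(-\infty,2/3)$, and (24) gains a factor $(1+|v|)^{-6}$ when $f=\eta$.

The recentered signal is the process (1) plus a function $g$ that depends only on $B^{(1)}$ and on $Z$ before time $1/8$. This function is $O_P(1)$ in $L^1[0,1]$, and each of its derivatives is $O_P(1)$ uniformly on $[1/4,1]$. In particular, its effect in Lemma 3 is negligible.

Formula (17) holds with $Z$ on the whole line, and $T_j^{(\ell)}$ was defined as an integral over $\mathbb R$. So Proposition 1 is unchanged. So is Proposition 2 in the weak case, which only needs $\kappa\ge c$ on $[-1,0]$.

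The function $g$ adds terms $\Delta_I$ and $\Delta_I'$ to $\iota_I$ and $z_I$. Split $g$ into a part supported in $[0,1/3]$ and a smooth part that vanishes on $[0,1/4]$. For the first part use (24). For the second, transfer the fractional derivative to it by duality, and use the six vanishing moments of the new $\eta$. For $|h-H|\le2e_n$ and $k\le2$, this gives

$$|\partial_h^k\Delta_I|\le\Xi\sqrt n\,|I|^{H+1}\log^Cn,\qquad|\partial_h^k\Delta_I'|\le\Xi\sqrt n\,|I|^{H+7}\log^Cn,$$

where $\Xi=O_P(1)$ is a function of $g$. By Proposition 1(iv) and (i), the corresponding norms in $\ell^2(\mathcal P)$ are $O_P(n^{p/2}\log^Cn)$ and $o_P(1)$.

In a weak region $q-p\ge c>0$. By (27) and the Cauchy–Schwarz inequality, the new terms in the derivatives of $U$ are $o_P(n^q)$. In $U(H)$, the terms containing $\Delta'$ are $o_P(n^{q/2})$ by (26). The remaining term $\langle\Delta,z\rangle$ is $O_P(n^{p/2}\log^Cn)$, by the argument of Section 5.2.1 on the event $\{\Xi\le C\}$ and Proposition 1(iv). The proof then ends as in Section 5.2.2.

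7.2. *The lower bound in Theorem* 3. Take an interior point of the region, so that $\gamma>0$. Give $b$ a centered Gaussian prior and let its variance tend to infinity. The distance between the two laws of the data then tends to the distance between the laws of $(\int\phi\,dY:\int\phi=0)$. For such $\phi$ we have $\int\phi X=\sigma\int_{\mathbb R}\Phi\,dZ$.

Repeat Section 6 with $\mathcal O=[-1,1]$. The only new contribution to $\mathcal E^2$ is the integral over $x<-1$. There $E\phi(x)=\int\phi(t)[f_x(t)-f_x(0)]\,dt$, where

$$f_x(t):=\rho(x)^{-\varepsilon}\frac{(t-x)^{s+\varepsilon-1}}{\Gamma(s+\varepsilon)}-\frac{(t-x)^{s-1}}{\Gamma(s)}.$$

Since $\rho(x)\ge1\wedge|x+1|$ and $\rho^{-\varepsilon}\le C$, the norm of $f_x-f_x(0)$ in $C^2[-1/2,1]$ is at most $C\varepsilon k(x)$, with

$$k(x):=\big(1+\big|\log|x+1|\big|\big)\,|x|^{H+\varepsilon-3/2}.$$

Multiply $f_x-f_x(0)$ by a smooth cutoff that equals 1 on $[0,1]$ and 0 on $(-\infty,-1/2]$. The product is the left-sided integral of order $s$ of a function that vanishes before $-1/2$ and is bounded by $C\varepsilon k(x)$ up to time 1. By duality,

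$$|E\phi(x)|\le C\varepsilon k(x)\int_{\mathcal O}|\Phi|\le C\varepsilon k(x)\sum_J|J|\,a_J.$$

Use (31) and the bound $n|J|^{2H+2}\le CT_J/M(\mathcal O)$. The new contribution is at most

$$C\varepsilon^2\ \frac{\int_{-\infty}^{-1}k^2\,dM}{M(\mathcal O)}\ \sum_J\frac{T_J}{\lambda_J}.$$

The ratio is $O_P(1)$, because $\int k^2dx$ is bounded for large $n$. Thus $\mathcal E^2=c_1^2\,O_P(1)$, and we conclude as in Section 6.3. □

7.3. *Proof of the Corollary.* Adding independent Brownian bridges shows that (3) is equivalent to (2) with $X_t$ replaced by $X_{\lceil nt\rceil/n}$. Both (1) and (6) satisfy $\mathbb E(X_t-X_{t'})^2\le C|t-t'|^{2H}$. By convexity, the Kullback–Leibler divergence between the laws of the two white noise observations, in either direction, is at most

$$\frac n2\int_0^1\mathbb E\big(X_t-X_{\lceil nt\rceil/n}\big)^2dt\le Cn^{1-2H}\le C.$$

Two laws $P,P'$ with divergence at most $C$ satisfy $P(A)\log(1/P'(A))\le C+\log2$ for every event $A$. So an event of small probability in one model has small probability in the other, uniformly in the parameters. This transfers both the achievable rates and the lower rates. □
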